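# Robust multifacility location under an arbitrary absolute norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a finite set of demand points in a metric space, to be served by $p$ facilities, and suppose that only an estimate of the demand is known. Following Carrizosa and Nickel, the *robustness* of a set of locations is the size of the smallest estimation error that pushes the transportation cost above a budget $B$. We determine how well robustness can be maximized when errors are measured by an arbitrary absolute norm, accessible through evaluations of the norm and its dual.

For every $\alpha\ge1$, a randomized algorithm running in time $2^{O(p/\alpha^2)}$ times a polynomial attains a fraction $1/\alpha$ of the best robustness for budget $B$. It uses budget $CB$, where $C$ is a large absolute constant. Conversely, for any fixed budget factor, $2^{\Omega(p/\alpha^2)}$ evaluations are necessary, even on a line. The best polynomial-time ratio in this model is therefore $\Theta(\sqrt{p/\log p})$. The same trade-off holds, up to a constant factor in the ratio and with no budget involved, for minimizing an arbitrary monotone norm of the distances given by an oracle.

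**Key words:** Location, Robustness, $p$-median, Absolute norms, Approximation algorithms, Oracle complexity

## 1 Introduction

Facilities are usually placed before the demand they will serve is known. Let $A$ be a set of $n$ demand points and $S$ a set of feasible sites in a space with metric $d$. A *solution* is a nonempty set $X\subseteq S$ with $|X|\le p$. Its distance vector is $d(X)=(d(a,X))_{a\in A}$, and its transportation cost under demand $\omega$ is
$$TC(\omega,X)=\omega^\top d(X).$$

Given an estimate $\hat\omega>0$, a budget $B>0$ and a norm on the space of demands, Carrizosa and Nickel [7] proposed to maximize
$$\rho_B(X)=\inf\{\|\omega-\hat\omega\| : TC(\omega,X)>B,\ \omega\ge0\}. \tag{1.1}$$
They admit any absolute norm. For one facility in a convex planar region, with distances induced by norms, they show that this generality is harmless: the problem is a concave–convex fractional program. We ask what the same generality costs when there are $p$ facilities.

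Write $\rho_B^*=\sup_X\rho_B(X)$. Deciding whether $\rho^*_B>0$ contains the $p$-median problem, which is NP-hard already in the plane [16]. An efficient algorithm therefore needs some room in the budget. We call $X$ a *$(C,\alpha)$-approximation* if
$$\rho_{CB}(X)\ge\rho_B^*/\alpha .$$

Criterion (1.1) has been studied computationally for discrete multifacility models [8]. The relevant worst-case guarantees concern the closely related problem of minimizing a monotone norm of $d(X)$. They fall into three groups.

1. *Special norms.* Symmetric norms admit a constant ratio [9]. For the maximum over $k$ demand scenarios, introduced in [2], the ratio is of order $\log k/\log\log k$ [6], [15]. For an $\ell_q$-norm of weighted $\ell_r$-norms with $r\ge q$, Chlamtáč, Makarychev and Vakilian [11] obtain $O(p^{(1/q-1/r)/2})$. Square-root bounds for certain polyhedral and ellipsoidal uncertainty sets in general discrete problems appear in [12].
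2. *Special metrics.* For arbitrary monotone norms, Abbasi et al. [1] give approximation schemes in Euclidean, planar and other structured metrics. Their running time is exponential in $p$.
3. *No geometry.* If $S=A$ and all distances are equal, one only chooses which $n-p$ points receive no facility. For submodular costs, Svitkina and Fleischer [17] obtain the ratio $O(\sqrt{n/\log n})$ while choosing half of the required number of points. They also prove a matching oracle lower bound.

We treat every absolute norm, given by an oracle, in every metric space, and never open more than $p$ facilities. There is an absolute constant $C$ such that, for every $\alpha\ge1$, a $(C,\alpha)$-approximation can be found in randomized time $2^{O(p/\alpha^2)}$ times a polynomial (Theorem 3.6). The exponent is optimal in the oracle model up to a constant factor (Theorem 4.2). Thus polynomial time yields exactly the order $\sqrt{p/\log p}$, while the ratio $p^{1/4}$, for example, takes $2^{\Theta(\sqrt p)}$ evaluations. Up to a constant factor in the ratio, the same trade-off holds for the norm minimization problem of [1] in general metrics, and for the min–max $p$-median problem over an arbitrary convex set of demands.

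The constant $C$ is large. A simpler argument gives the ratio $O(\sqrt p)$ with a budget factor that, on trees, can be any fixed number above $1$ (Theorem 3.7).

The main contribution is the sharp upper bound, which has two new ingredients. The first finds a large set of small norm by testing every point against one common random sample. The second transfers this to metric spaces through a recursion of constant depth.

Several other ideas are borrowed. The aggregation of demand points is that of Charikar, Guha, Tardos and Shmoys [10]. The distinction between many and few surplus facilities follows [11]. The use of samples that meet an optimal set unusually often comes from [17], where the sample is passed to submodular minimization, a tool unavailable for general norms. Our lower bound adapts the hidden-set argument of [17].

Section 2 reformulates the model and collects two tools. Section 3 develops the algorithms, and Section 4 proves the lower bound. Conclusions and an appendix with two routine proofs close the paper.

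## 2 The model

We make three assumptions.

**(A1)** $n>p\ge1$, and for each $a\in A$ a nearest site $o(a)\in S$ is given.

**(A2)** $\|\cdot\|$ is absolute, that is, it depends only on the absolute values of the coordinates.

**(A3)** An oracle evaluates $\|\cdot\|$ and its dual norm $\|\cdot\|^\circ$.

The set $S$ may be finite or, for instance, a closed region of the plane. An absolute norm is monotone on the nonnegative orthant, and its dual is absolute [4]. Our algorithms evaluate only the dual norm, whereas the lower bound allows both kinds of evaluation.

We write $e_a$ for a unit vector and $\mathbf 1_T$ for the indicator vector of a set $T$. The symbol $\mathrm{poly}$ denotes a polynomial in the encoding length of the data, including the values $\|e_a\|^\circ$.

We use one standard algorithmic fact [13, Section 4.3]. A convex function given by an evaluation oracle can be minimized to prescribed additive accuracy in polynomial time over a convex body given by a membership oracle and by inner and outer balls. This includes explicitly given polytopes, considered within their affine hulls.

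### 2.1 Some reformulations

The following formula is Proposition 2.2 of [7], stated for several facilities. Note that $d(X)\ne0$ by (A1).

**Proposition 2.1.** *For every solution $X$,*
$$\rho_B(X)=\max\left\{0,\ \frac{B-TC(\hat\omega,X)}{\|d(X)\|^\circ}\right\}.$$

*Proof.* We may assume $TC(\hat\omega,X)\le B$. The inequality "$\ge$" follows from $(\omega-\hat\omega)^\top d(X)\le\|\omega-\hat\omega\|\,\|d(X)\|^\circ$. By (A2) there is $v\ge0$ with $\|v\|=1$ and $v^\top d(X)=\|d(X)\|^\circ$. The demands $\hat\omega+\tau v$ with $\tau>0$ give "$\le$". □

We must therefore control a linear function and a norm of $d(X)$ at the same time. To allow recursion, we state this task with some facilities already present.

An *instance* $I=(A,E,w,f,p)$ consists of disjoint finite point sets $A$ and $E$, weights $w\in\mathbb R^A_+$, an absolute norm $f$ on $\mathbb R^A$, and an integer $p\ge0$. If $E=\emptyset$, we require $p\ge1$ and $A\neq\emptyset$. A *solution of $I$* is a set $Y\subseteq A$ with $|Y|\le p$ and $Y\cup E\ne\emptyset$. For $\alpha\ge1$ put
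$$d^I(Y)=(d(a,Y\cup E))_{a\in A},\qquad \Phi^I_\alpha(Y)=w^\top d^I(Y)+\frac{f(d^I(Y))}{\alpha}.$$
We call $I$ *good* if $\Phi_1^I(Y)\le1$ for some solution $Y$. Given a good instance, our aim is a solution for which $\Phi_\alpha^I$ is at most an absolute constant.

Return to the original problem. If $\rho^*_B=0$, every solution is a $(C,\alpha)$-approximation. Otherwise fix $X^*$ with $\rho_B(X^*)\ge\rho_B^*/2$, so that
$$TC(\hat\omega,X^*)\le B,\qquad \|d(X^*)\|^\circ\le 2B/\rho_B^*. \tag{2.1}$$
Call a number $\varphi$ *correct* if $\|d(X^*)\|^\circ\le\varphi\le2\|d(X^*)\|^\circ$, and define
$$I_\varphi=\bigl(A,\ \emptyset,\ \hat\omega/(4B),\ \|\cdot\|^\circ/(4\varphi),\ p\bigr).$$

**Lemma 2.2.** *One can list polynomially many numbers, one of which is correct. If $\varphi$ is correct, then $I_\varphi$ is good. If moreover $Y$ is a solution of $I_\varphi$ with $\Phi_\alpha^{I_\varphi}(Y)\le K$, then $X=o(Y)$ is a $(40K+3,\alpha)$-approximation and*
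$$\|d(X)\|^\circ\le(16K+1)\,\alpha\,\|d(X^*)\|^\circ .$$

The proof is in the Appendix.

### 2.2 Two general tools

The first tool replaces the demand points by $O(p)$ representatives. Let $J\subseteq A$, and let $\pi:A\to J\cup E$ fix every point of $J$. For $u\in\mathbb R^J$ define $Pu\in\mathbb R^A$ by $(Pu)_a=u_{\pi(a)}$ if $\pi(a)\in J$, and $(Pu)_a=0$ otherwise. The *aggregated instance* is $\bar I=(J,E,\bar w,g,p)$, where
$$\bar w^\top u=\tfrac1{34}\,w^\top Pu,\qquad g(u)=\tfrac1{34}\,f(Pu).$$
We use the notation
$$m=|J|,\qquad t=m-p,\qquad D_j=d\bigl(j,(J\cup E)\setminus\{j\}\bigr)\quad(j\in J).$$
If facilities are first placed at all points of $J$, then $t$ is the number that must be closed again.

**Lemma 2.3.** *Let $I$ be an instance with $p\ge1$ and $A\ne\emptyset$. In polynomial time one can either conclude that $I$ is not good, or compute $J$, $\pi$ and $\delta\in\mathbb R^A_+$ with the following properties.*

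1. *$m\le4p/3$, $\ w^\top\delta+f(\delta)\le2$, and $d(a,\pi(a))\le8\delta_a$ for all $a$.*
2. *If $I$ is good, so is $\bar I$. Every solution $Y$ of $\bar I$ satisfies $\Phi^I_\alpha(Y)\le16+34\,\Phi_\alpha^{\bar I}(Y)$.*
3. *If $t>0$, one also obtains $z\in[0,\frac14]^J$ with $\sum_jz_j\ge t$ and $z_jD_j\le6\delta_a$ whenever $\pi(a)=j$.*

This is the filtering method of [10], and a proof is included in the Appendix. The second tool is an approximate form of Lozanovskii's factorization [14].

**Lemma 2.4.** *Given an absolute norm $G$ on $\mathbb R^h$, a deterministic polynomial-time algorithm finds $b>0$ with $G(b)\le1$ and*
$$\sum_j v_j/b_j\le4h\,G(v)\qquad\text{for all }v\ge0 .$$

*Proof.* Scale the coordinates so that $G(e_j)=1$. The nonnegative part of the unit ball then lies between the standard simplex and the unit cube. A maximizer of $\sum_j\ln b_j$ over this set has all coordinates at least $h^{-h}$. By convex programming we find a feasible $b$ whose coordinate product is at least $2/3$ of the maximum.

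Let $v\ge0$ with $G(v)\le1$, and let $\theta=1/(2h)$. The point $(1-\theta)b+\theta v$ is feasible, so
$$\frac32\ge\prod_j\Bigl(1-\theta+\theta\frac{v_j}{b_j}\Bigr)\ge(1-\theta)^h\Bigl(1+\theta\sum_j\frac{v_j}{b_j}\Bigr).$$
Since $(1-\theta)^h\ge1/2$, the sum is at most $2/\theta=4h$. □

## 3 Solution procedures

In Subsections 3.1 and 3.2 we assume $\alpha\ge256$. Smaller values will be handled by enumeration.

### 3.1 A search procedure

We first ignore the metric. Let $G$ be an absolute norm on $\mathbb R^U$, where $|U|\le m$, and write $G(T)=G(\mathbf 1_T)$. Suppose that an unknown set $R\subseteq U$ has $s$ elements and $G(R)\le1$. We look for a set with at least $s/4$ elements and norm at most $\alpha$.

For $Q\subseteq U$, apply Lemma 2.4 to the restriction of $G$ to $\mathbb R^Q$, and put
$$W(Q)=\{j\in Q: b_j\ge1/\alpha\},\qquad W(\emptyset)=\emptyset .$$
This is a deterministic function of $Q$. For every $R'$ with $G(R')\le1$, the lemma gives
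$$G(W(Q))\le\alpha,\qquad |(R'\cap Q)\setminus W(Q)|\le4|Q|/\alpha . \tag{3.1}$$

By (3.1), $W(U)$ is large enough as soon as $|U|\le\alpha s/16$. The next lemma shrinks a larger ground set while retaining most of $R$.

**Lemma 3.1.** *Let $R'\subseteq U'\subseteq U$ with $G(R')\le1$, $|R'|\le s$ and $|U'|\le M$, where $M\ge\alpha s/16$. Let $1\le L\le\alpha/128$. Form $Q$ by taking each point of $U'$ independently with probability $q_0=Ls/M$, and put*
$$U''=\{j\in U' : j\in W(Q\cup\{j\})\}.$$
*With probability at least*
$$\frac14\left(\frac{128M}{\alpha s}\right)^{-512Ls/\alpha}$$
*one of the following holds:*

- *$|W(Q\cup\{j\})|\ge s/4$ for some $j\in U'$;*
- *$|U''|\le M/L$ and $|R'\setminus U''|\le s/4$.*

*Proof.* Let $q_1=128L/\alpha$. Then $q_1\le1$ and $q_1/q_0=128M/(\alpha s)\ge8$. Consider the biased experiment in which $j$ is taken with probability $q(j)=q_1$ if $j\in R'$, and $q(j)=q_0$ otherwise. Denote its expectation by $\tilde{\mathbb E}$. By independence, every function $\psi$ satisfies
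$$\tilde{\mathbb E}\sum_{j\in Q}\psi(j,Q)=\sum_{j\in U'}q(j)\,\tilde{\mathbb E}\,\psi(j,Q\cup\{j\}). \tag{3.2}$$

Let $N_1$ count the points $j\in U''$ with $|W(Q\cup\{j\})|<s/4$. Apply (3.2) to the indicator of the event "$j\in W(Q)$ and $|W(Q)|<s/4$". The left side is at most $s/4$, so
$$\tilde{\mathbb E}N_1\le\frac{s}{4q_0}=\frac{M}{4L}.$$

Let $N_2=|R'\setminus U''|$. Apply (3.2) to the indicator of "$j\in R'\setminus W(Q)$". By (3.1),
$$q_1\tilde{\mathbb E}N_2\le\frac4\alpha\,\tilde{\mathbb E}|Q|\le\frac4\alpha(Ls+s)\le\frac{8Ls}{\alpha},$$
and hence $\tilde{\mathbb E}N_2\le s/16$. Finally, $N_3=|Q\cap R'|$ has expectation at most $q_1s$.

By Markov's inequality, with biased probability at least $1/4$ we have simultaneously
$$N_1\le M/L,\qquad N_2\le s/4,\qquad N_3\le 512Ls/\alpha .$$
Each such $Q$ satisfies one of the two alternatives, because $N_1=|U''|$ when the first one fails. Its true probability is at least $(q_0/q_1)^{N_3}$ times its biased probability. □

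**Proposition 3.2.** *For every integer $s\ge1$ there is a randomized polynomial-time procedure that always returns a set $W\subseteq U$ with $G(W)\le\alpha$. If some $R\subseteq U$ has $|R|=s$ and $G(R)\le1$, then $|W|\ge s/4$ with probability at least $2^{-O(1+m/\alpha^2)}$.*

*Proof.* Define $L>0$ by $m/L^2=\alpha s/16$. There are three cases.

If $L\le1$, return $W(U)$. By (3.1) it misses at most $s/4$ points of $R$.

If $1<L\le\alpha/128$, apply Lemma 3.1 to $U$ with $M=m$. Apply it again to the resulting set with $M=m/L$, taking for $R'$ the surviving part of $R$. Call the final set $U_2$, and return the largest of the sets $W(\cdot)$ computed, including $W(U_2)$.

Suppose both steps succeed and the first alternative never occurs. Then $|U_2|\le\alpha s/16$ and $|R\cap U_2|\ge s/2$, so $|W(U_2)|\ge s/4$ by (3.1). Each step succeeds with probability at least $\frac14e^{-\eta}$, where
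$$\eta=\frac{512Ls}{\alpha}\ln(8L^2)=2^{13}\,\frac m{\alpha^2}\cdot\frac{\ln(8L^2)}{L}=O\!\left(\frac m{\alpha^2}\right).$$

If $L>\alpha/128$, then $s<2^{18}m/\alpha^3<m$. Draw a uniformly random $s$-subset of $U$, if one exists. Return it if its norm is at most $\alpha$, and return $\emptyset$ otherwise. The subset equals $R$ with probability at least $(em/s)^{-s}$. Since $s\ln(em/s)$ increases on $(0,m]$, it is $O(m\alpha^{-3}\ln\alpha)=O(m/\alpha^2)$. □

Two shrinking steps are used because a single step by the factor $L^2$ would leave an extra factor $\ln L$ in the exponent.

### 3.2 Closing the surplus facilities

Let $\bar I$ be produced by Lemma 2.3, with $t>0$. For $j\in J$, $T\subseteq J$ and $v\in\mathbb R^J$ put
$$\kappa_j=\bar w_jD_j,\qquad \kappa(T)=\sum_{j\in T}\kappa_j,\qquad G(v)=g\bigl((D_jv_j)_{j\in J}\bigr).$$

Order the pairs of points of $J\cup E$ by distance, breaking ties in a fixed way. For $j\in J$ let $\{j,\sigma(j)\}$ be the first pair containing $j$, so that $d(j,\sigma(j))=D_j$. These pairs form a forest, since the last pair on a cycle cannot be the first for either of its ends. Fix a proper two-colouring of this forest. If $T\subseteq J$ is monochromatic, then $\sigma(j)\notin T$ for all $j\in T$.

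When many facilities have to be closed, the vector $z$ shows which ones to choose.

**Lemma 3.3.** *If $t\ge m/\alpha$, a solution $Y$ with $\Phi^{\bar I}_\alpha(Y)\le2$ can be found in polynomial time.*

*Proof.* The points with $z_j\ge1/(2\alpha)$ have total $z$-value at least $t-m/(2\alpha)\ge t/2$. One colour class $J'$ of these points has total $z$-value at least $t/4$. Thus $4z$ restricted to $J'$ has entries in $[0,1]$ and sum at least $t$. In particular, $|J'|\ge t$.

Let $T$ consist of $t$ points of $J'$ with smallest $\kappa_j$. By part 3 of Lemma 2.3,
$$\kappa(T)\le4\sum_jz_j\kappa_j\le\tfrac{24}{34}\,w^\top\delta,\qquad G(T)\le2\alpha\,G(z)\le\tfrac{12}{34}\,\alpha f(\delta).$$
For $Y=J\setminus T$, each $j\in T$ is served at distance $D_j$. Hence $\Phi^{\bar I}_\alpha(Y)=\kappa(T)+G(T)/\alpha\le2$. □

Now let $0<t<m/\alpha$. If $\bar I$ is good, enlarge a solution witnessing this to exactly $p$ points, and call its complement in $J$ the set $R$. Then
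$$|R|=t,\qquad \kappa(R)+G(R)\le\Phi_1^{\bar I}(J\setminus R)\le1. \tag{3.3}$$

Proposition 3.2 finds only a fraction of the $t$ points needed, and its outputs cannot simply be united. Two neighbouring facilities may each be cheap to close although closing both is expensive. We therefore confine all such interactions to a small set $Z$, which is treated recursively.

For $Z\subsetneq J$ and $i\in Z$, let $\nu_Z(i)$ be a nearest point to $i$ in $(J\cup E)\setminus Z$, chosen by a fixed rule. Put $Z^+=Z\cup\nu_Z(Z)$. A pair $(Z,T)$ of subsets of $J$ is *admissible* if

- $|Z|\le3m/\sqrt\alpha$ and $|T|\le t\le|T|+|Z|$;
- $T$ is monochromatic and disjoint from $Z^+$;
- $\kappa(T)\le32$ and $G(T)\le256\alpha$.

Such a pair defines the instance
$$I(Z,T)=\bigl(Z,\ E',\ \bar w|_Z,\ g|_Z,\ p'\bigr),\qquad E'=(J\cup E)\setminus(Z\cup T),\qquad p'=|Z|+|T|-t.$$
The set $E'$ is nonempty because $|Z|+|T|<m$. Since $m\le4p/3$ and $\alpha\ge256$,
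$$p'\le|Z|\le4p/\sqrt\alpha\le p/\alpha^{1/4}. \tag{3.4}$$

**Lemma 3.4.** *Let $(Z,T)$ be admissible.*

1. *If $Y'$ is a solution of $I(Z,T)$, then $Y=Y'\cup(J\setminus(Z\cup T))$ is a solution of $\bar I$, and $\Phi^{\bar I}_\alpha(Y)\le\Phi_\alpha^{I(Z,T)}(Y')+576$.*
2. *If $R$ satisfies (3.3) and $|R\setminus Z|\le|T|$, then $I(Z,T)$ is good.*

*Proof.* Observe first that $\nu_Z(i)\in E'$ for every $i\in Z$.

For part 1, we have $|Y|\le m-t=p$ and $Y\cup E=Y'\cup E'$. Let $j\in T$ and $i=\sigma(j)$, so that $i\notin T$. If $i\notin Z$, then $i\in E'$. If $i\in Z$, then $d(i,\nu_Z(i))\le d(i,j)=D_j$, because $j\notin Z$. In both cases $d(j,E')\le2D_j$. Points of $J$ outside $Z\cup T$ have distance zero. The objective therefore grows by at most $2\kappa(T)+2G(T)/\alpha\le576$.

For part 2, take $Y'=Z\setminus R$. Its size is $|Z|-t+|R\setminus Z|\le p'$. Let $i\in Z$, and let $x$ be a nearest point to $i$ in $(J\setminus R)\cup E$. If $x\in Z$, then $x\in Y'$. Otherwise $\nu_Z(i)\in E'$ is at least as close to $i$ as $x$ is. So no distance on $Z$ exceeds the corresponding distance for $J\setminus R$, and (3.3) applies. □

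**Lemma 3.5.** *If $0<t<m/\alpha$, a list of at most $2^{O(m/\alpha^2)}$ admissible pairs can be computed in time $2^{O(m/\alpha^2)}\,\mathrm{poly}$. If $R$ satisfies (3.3), then with probability at least $0.99$ some listed pair has $|R\setminus Z|\le|T|$.*

*Proof.* Put $s_k=16^{-k}m/\alpha$ and $Z_0=\emptyset$. For $k=0,1,\dots$ perform the following round.

(a) If $s_k\le m/\alpha^3$, list the pairs $(Z_k\cup Q,\emptyset)$ for all $Q\subseteq J$ with $|Q|\le s_k$, and stop.

(b) Otherwise put
$$U=\{j\in J\setminus Z_k^+:\kappa_j\le32/s_k\},\qquad s=\lceil s_k/32\rceil,\qquad H=\emptyset .$$
While $|H|<2s_k$, search $U\setminus H$ by Proposition 3.2. If a set of at least $s/4$ points is found, add it to $H$. If not, leave the loop.

(c) If $|H|\ge2s_k$, choose a monochromatic $T\subseteq H$ with $|T|=\min\{t,\lfloor s_k\rfloor\}$, list $(Z_k,T)$, and stop. Otherwise put $Z_{k+1}=(Z_k^+\cap J)\cup H$.

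Listed pairs with $|T|+|Z|<t$ are discarded.

*Running time.* There are $O(\log\alpha)$ rounds, and $\alpha<m$. A successful search adds at least $s_k/128$ points, so a round has at most $256$ searches. We repeat the procedure of Proposition 3.2 inside each search $2^{O(m/\alpha^2)}\,\mathrm{poly}$ times. Then, with probability at least $0.99$, no search fails while $U\setminus H$ contains $s$ points of $R$. Step (a) lists at most $(e\alpha^3)^{m/\alpha^3}=2^{O(m/\alpha^2)}$ pairs.

*Admissibility.* In step (c), $G(T)\le G(H)\le256\alpha$ and $\kappa(T)\le32$. From $|Z_{k+1}|\le2|Z_k|+2s_k$ we get $|Z_k|\le\frac{32}{31}2^km/\alpha$. The process stops at the latest when $16^k\ge\alpha^2$ first holds, so $2^k<2\sqrt\alpha$ throughout. Every listed $Z$ therefore satisfies
$$|Z|\le\frac{64}{31}\cdot\frac{m}{\sqrt\alpha}+\frac{m}{\alpha^3}\le\frac{3m}{\sqrt\alpha}.$$
The remaining conditions hold by construction.

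*Correctness.* Assume that no search fails in the above sense. We claim that $|R\setminus Z_k|\le s_k$ in every round. This holds for $k=0$. If round $k$ does not stop, its last search found nothing, so
$$|R\cap(U\setminus H)|\le s-1<s_k/32 .$$
Since $\kappa(R)\le1$, at most $s_k/32$ points of $R$ have $\kappa_j>32/s_k$. All other points of $R$ lie in $Z_{k+1}$, which proves the claim.

If the process stops in (a), take $Q=R\setminus Z_k$. If it stops in (c), then $|R\setminus Z_k|\le\min\{t,\lfloor s_k\rfloor\}=|T|$. In either case $|R\setminus Z|\le|T|$. This implies $t\le|T|+|Z|$, so the pair is not discarded. □

### 3.3 Finding robust locations

Let $p_0$ be the number of facilities in the original problem. Both $p_0$ and $\alpha\ge1$ stay fixed during the recursion.

**Algorithm 3.1.** *Approximate solution of an instance*

**Input:** An instance $I=(A,E,w,f,p)$ with $p\le p_0$.
**Output:** A solution of $I$.

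1. If $A=\emptyset$ or $p=0$, return $\emptyset$. Otherwise apply Lemma 2.3. If it reports that $I$ is not good, return any solution.
2. If $t\le0$, return $J$.
3. If $\alpha<256$ or $p\le p_0/\alpha^2$, enumerate the solutions of $\bar I$ and return one minimizing $\Phi^{\bar I}_\alpha$.
4. If $t\ge m/\alpha$, return the solution of Lemma 3.3.
5. Compute the list of Lemma 3.5. Solve each $I(Z,T)$ recursively and extend its solution by Lemma 3.4. Return the extension with smallest $\Phi_\alpha^{\bar I}$, or any solution if the list is empty.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Under (A1)–(A3), for every $\alpha\ge1$, each of the following can be found with probability at least $0.9$ in time $2^{O(p/\alpha^2)}\,\mathrm{poly}$:*

1. *a solution $X$ with $\rho_{CB}(X)\ge\rho_B^*/\alpha$;*
2. *a solution $X$ with $\|d(X)\|^\circ\le C\alpha\,\inf_{X'}\|d(X')\|^\circ$.*

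*Proof.* By (3.4), an instance at depth $8$ of the recursion has at most $p_0/\alpha^2$ facilities. Step 5 is therefore executed at most eight times along any branch. Each execution creates at most $2^{O(p_0/\alpha^2)}$ instances. Step 3 examines at most $2^{4p/3}$ sets, and this is $2^{O(p_0/\alpha^2)}$ whenever the step applies. The time bound follows.

Let $I$ be good. If the algorithm returns in Steps 1–4, then Lemmas 2.3 and 3.3 give $\Phi^I_\alpha\le K_0:=16+34\cdot2$. In Step 5, with probability at least $0.99$, one of the new instances is good. Put
$$K_{h+1}=16+34(K_h+576).$$
Follow a chain of good instances down the recursion and apply Lemmas 3.4 and 2.3 on the way back. With probability at least $0.92$, the output satisfies $\Phi^I_\alpha\le K:=K_8$.

For part 1, run the algorithm on $I_\varphi$ for each value $\varphi$ listed in Lemma 2.2. Among the resulting sets $o(Y)$, keep the one with largest $\rho_{CB}$, where $C=40K+3$.

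For part 2, use $w=0$ in $I_\varphi$, and let $X^*$ be a solution whose norm is at most twice the infimum. The proof of Lemma 2.2 applies, with twice the norm of any fixed solution as an upper bound on $\|d(X^*)\|^\circ$. Keep the set $o(Y)$ of smallest norm. Its ratio is at most $2(16K+1)\alpha\le C\alpha$. □

Part 2 covers every absolute norm of the distances, since each such norm is the dual of an absolute norm. In particular, let $\Omega\subseteq\mathbb R^A_+$ be a compact convex set containing a positive vector. Then $u\mapsto\max_{\omega\in\Omega}\sum_a\omega_a|u_a|$ is an absolute norm. So part 2 applies to
$$\min_X\ \max_{\omega\in\Omega}\ TC(\omega,X)$$
whenever linear functions can be maximized over $\Omega$.

### 3.4 Staying close to the budget

At the ratio $O(\sqrt p)$, the budget factor can be reduced to essentially that of a problem without uncertainty. The *distance-constrained $p$-median problem* has weights $\omega'\geq0$ and radii $r\in(0,\infty]^A$. A *$(\mu,\lambda)$-algorithm*, with $\mu,\lambda\ge1$, returns on feasible input a solution $X$ such that $d(X)\le\lambda r$ and
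$$TC(\omega',X)\le\mu\,TC(\omega',X')\qquad\text{for every solution }X'\text{ with }d(X')\le r .$$
Bicriteria algorithms of this kind are studied in [3]. The proof below splits a vector into a bounded part and a few large coordinates, an idea familiar from two-stage robust optimization [5].

**Theorem 3.7.** *Assume (A1)–(A3), and let $0<\varepsilon\le1$. With polynomially many calls of a $(\mu,\lambda)$-algorithm and deterministic polynomial extra time, one obtains a $\bigl(\mu(1+2\varepsilon),\ O(\varepsilon^{-3/2}\sqrt{\lambda p})\bigr)$-approximation.*

*Proof.* We try all listed values of $\varphi$ and keep the best result, so assume that $\varphi$ is correct. Aggregate $I_\varphi$ by Lemma 2.3, and put $u^*_j=d(j,X^*)$ for $j\in J$. From $Pu^*\le d(X^*)+8\delta$ we get $g(u^*)\le1$. Let $b$ be given by Lemma 2.4 for $g$. For $j\in J$ set
$$r_j=\frac1{g(e_j)},\qquad \omega'_j=\hat\omega_j+\frac{\varepsilon B}{4mb_j}.$$
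Outside $J$ set $r_a=\infty$ and $\omega'_a=\hat\omega_a$. Then $d(X^*)\le r$ and $TC(\omega',X^*)\le(1+\varepsilon)B$.

Let $X$ be the output of the $(\mu,\lambda)$-algorithm, and put $u_j=d(j,X)$. We obtain
$$TC(\hat\omega,X)\le\mu(1+\varepsilon)B,\qquad \sum_ju_j/b_j\le8\mu m/\varepsilon,\qquad g(u_je_j)\le\lambda .$$
Let $\theta=\sqrt{8\lambda\mu m/\varepsilon}$. The coordinates with $u_j\le\theta b_j$ together have norm at most $\theta$. There are at most $\theta/\lambda$ other coordinates, so $g(u)\le2\theta$. By (2.1),
$$\|d(X)\|^\circ\le4\varphi\,(16+68\theta)=O(\theta B/\rho^*_B).$$
At budget $\mu(1+2\varepsilon)B$ the slack is at least $\mu\varepsilon B$, and Proposition 2.1 completes the proof. □

On a tree, Tamir's algorithm [18] minimizes opening costs plus a sum of nondecreasing functions of the distances, over sets of at most $p$ vertices, in polynomial time. When $A$ and $S$ are sets of vertices of a tree, Theorem 3.7 therefore runs in polynomial time with $\mu=\lambda=1$.

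## 4 A matching lower bound

Let $t$ be an integer with $1\le t\le p/2$, and put
$$n=p+t,\qquad \ell=\lfloor p/(2t)\rfloor\ge p/(4t),\qquad \beta=24t^2/p .$$
The demand points are $1,\dots,n$ on a line. The set $S$ is any set containing them, on the line or in a normed plane in which consecutive points are at distance $1$. Let $B=1$ and $\hat\omega_a=1/(2t)$ for all $a$.

Fix $t$ disjoint blocks, each consisting of $\ell$ even points. Form $R$ by choosing one point from each block, uniformly and independently. Define the absolute norms
$$\|v\|_0=\max\Bigl\{\beta\max_a|v_a|,\ \frac6\ell\sum_a|v_a|\Bigr\},\qquad \|v\|_R=\max\Bigl\{\|v\|_0,\ \sum_{a\in R}|v_a|\Bigr\}.$$

**Lemma 4.1.** *For a fixed vector $v$, each of the events $\|v\|_R\ne\|v\|_0$ and $\|v\|^\circ_R\ne\|v\|_0^\circ$ has probability at most $2^{-\beta}$.*

*Proof.* For the first event, assume $\|v\|_0=1$. The variable $\xi=\beta\sum_{a\in R}|v_a|$ is a sum of independent variables with values in $[0,1]$, and $\mathbb E\xi\le\beta/6$. Hence
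$$\Pr(\xi>\beta)\le e^{-\beta}\,\mathbb Ee^{\xi}\le e^{-\beta+(e-1)\beta/6}\le2^{-\beta}.$$

For the second event, fix $y$ with $\|y\|_0=1$ and $y^\top v=\|v\|^\circ_0$. We always have $\|v\|_R^\circ\le\|v\|_0^\circ$, and equality holds if $\|y\|_R=1$. Now apply the first part to $y$. □

**Theorem 4.2.** *Let $C,\alpha\ge1$. Suppose that a randomized algorithm makes at most $N$ oracle evaluations and returns a $(C,\alpha)$-approximation with probability at least $1/2$ on every problem with $p$ facilities and at most $2p$ collinear demand points. Then*
$$N+1\ \ge\ \tfrac12\cdot2^{\,p/(1700\,C^2\alpha^2)} .$$
*The same bound holds for minimizing $\|d(X)\|^\circ$ within a factor $C\alpha$.*

*Proof.* If $p<100C\alpha$, the right side is below $1$. Otherwise take
$$t=\lfloor p/(100C\alpha)\rfloor\ge p/(200C\alpha),$$
so that $\beta\ge p/(1700C^2\alpha^2)$. Let errors be measured by $\|\cdot\|_R$.

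The solution $A\setminus R$ has distance vector $\mathbf 1_R$ and estimated cost $1/2$. Moreover $\|\mathbf 1_R\|_R^\circ\le1$. Hence $\rho^*_B\ge1/2$.

Fix the random bits of the algorithm and run it with the norm $\|\cdot\|_0$. Let $X$ be its output. The open balls of radius $1/2$ around the demand points are disjoint, so some set $T$ of $t$ demand points satisfies $d(X)\ge\frac12\mathbf 1_T$. Since $6t/\ell\le\beta$, we have $\|\mathbf 1_T\|_0=\beta$.

Neither the queries of this run nor $T$ depend on $R$. By Lemma 4.1, with probability at least $1-(N+1)2^{-\beta}$ all answers are the same for $\|\cdot\|_R$, and $\|\mathbf 1_T\|_R=\beta$. In that event the algorithm also returns $X$ for $\|\cdot\|_R$, and
$$\|d(X)\|_R^\circ\ge\frac{\mathbf 1_T^\top d(X)}{\beta}\ge\frac t{2\beta}=\frac p{48t}>2C\alpha .$$
Thus $\rho_{CB}(X)<1/(2\alpha)\le\rho_B^*/\alpha$, and $X$ fails both tasks. Averaging over the random bits gives $(N+1)2^{-\beta}\ge1/2$. □

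**Corollary 4.3.** *Assume (A1)–(A3), and fix a budget factor at least as large as the constant of Theorem 3.6. As a function of $p$, the best robustness ratio attainable in randomized polynomial time is $\Theta(\sqrt{p/\log p})$. The same order is optimal for minimizing an absolute norm of the distances given by an oracle.*

*Proof.* For $p\ge2$, take $\alpha=\sqrt{p/\log_2p}$ in Theorem 3.6. The problems in Theorem 4.2 have size polynomial in $p$, and $N=p^{O(1)}$ forces $C\alpha=\Omega(\sqrt{p/\log p})$. □

## 5 Conclusions and extensions

For one facility, the robustness criterion of [7] is tractable for any absolute norm. For $p$ facilities, a norm given by an oracle and a sufficiently large constant budget factor, the ratio $\alpha$ costs $2^{\Theta(p/\alpha^2)}$ evaluations, up to polynomial factors. The upper bound holds in every metric space and the lower bound on equally spaced points of a line. The order of the exponent is thus determined by the uncertainty model, whatever the geometry.

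Our proof gives only $C<10^{17}$, so Theorem 3.6 describes growth rates and is not a practical method. Theorem 3.7 nearly preserves the budget on trees, but is a factor $\sqrt{\log p}$ away from the lower bound. We do not know the smallest budget factor at which the sharp trade-off holds, nor whether randomization is needed. Finally, Theorem 4.2 concerns oracle access only, and explicitly described families of norms may admit better ratios.

## 6 Appendix

*Proof of Lemma 2.2.* Let $\Delta$ be the smallest distance between two demand points. Since $n>p$, some demand point is at distance at least $\Delta/2$ from $X^*$. By (2.1), $d(a,X^*)\le B/\hat\omega_a$ for all $a$. Hence
$$\tfrac12\Delta\min_a\|e_a\|^\circ\le\|d(X^*)\|^\circ\le\sum_a\|e_a\|^\circ B/\hat\omega_a .$$
The powers of two between the lower bound and twice the upper bound form the required list.

Move each point of $X^*$ to a nearest point of $A$. The resulting set $Y^*$ satisfies $d(Y^*)\le2d(X^*)$. For correct $\varphi$ this gives $\Phi_1^{I_\varphi}(Y^*)\le\frac12+\frac12$, so $I_\varphi$ is good.

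Now let $\Phi^{I_\varphi}_\alpha(Y)\le K$. Then $\hat\omega^\top d(Y)\le4KB$ and $\|d(Y)\|^\circ\le8K\alpha\|d(X^*)\|^\circ$. For $a\in A$ and $y\in Y$ we have $d(y,o(y))\le d(y,a)+d(a,X^*)$. Therefore $X=o(Y)$ satisfies $d(X)\le2d(Y)+d(X^*)$. With (2.1),
$$TC(\hat\omega,X)\le(8K+1)B,\qquad \|d(X)\|^\circ\le(16K+1)\alpha\|d(X^*)\|^\circ\le\frac{(32K+2)\alpha B}{\rho_B^*}.$$
Proposition 2.1 gives $\rho_{(40K+3)B}(X)\ge\rho_B^*/\alpha$. □

*Proof of Lemma 2.3.* Consider variables $y_i\in[0,1]$ for $i\in A$, and $x_{ai}\ge0$ for $a\in A$ and $i\in A\cup E$, subject to
$$\sum_{i\in A}y_i\le p,\qquad \sum_{i\in A\cup E}x_{ai}=1\quad(a\in A),\qquad x_{ai}\le y_i\quad(a,i\in A).$$
Put $\delta_a=\sum_id(a,i)x_{ai}$, and minimize the convex function $w^\top\delta+f(\delta)$ within additive error $1$. If the value found exceeds $2$, then $I$ is not good.

Otherwise start with $J=\emptyset$ and scan $A$ in nondecreasing order of $\delta_a$. Add $a$ to $J$ if $d(a,J\cup E)>8\delta_a$, where the distance to the empty set is infinite. At the end let $\pi(a)$ be a nearest point to $a$ in $J\cup E$. Then $d(a,\pi(a))\le8\delta_a$ for all $a$, and the scanning order gives $D_j>8\delta_j$ for $j\in J$.

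If $|J\cup E|=1$, then $m\le p$, and parts 1 and 3 are immediate. Otherwise consider the balls
$$V_j=\{i\in A\cup E:d(i,j)<D_j/2\},\qquad j\in J.$$
They are pairwise disjoint and contain no point of $E$. By Markov's inequality, $\sum_{i\notin V_j}x_{ji}\le2\delta_j/D_j<1/4$. Hence $\sum_{i\in V_j}y_i\ge3/4$, and so $m\le4p/3$. This proves part 1.

Put $z_j=\max\{0,\,1-\sum_{i\in V_j}y_i\}$. Then $z_j\le1/4$ and $\sum_jz_j\ge m-p$. If $\pi(a)=j$, then $a$ assigns mass at least $z_j$ outside $V_j$. Consequently
$$\delta_a\ge z_j(D_j/2-8\delta_a)\ge z_jD_j/2-2\delta_a ,$$
which proves part 3.

For a solution $Y$ of $\bar I$, the triangle inequality gives $d^I(Y)\le8\delta+Pd^{\bar I}(Y)$. This yields the inequality in part 2.

Finally, let $Y_0$ be a solution of $I$ with $\Phi^I_1(Y_0)\le1$, and put $Y=\pi(Y_0)\cap J$. Since $\pi$ maps to nearest points, $d(j,Y\cup E)\le2d(j,Y_0\cup E)$ for all $j\in J$. Hence
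$$Pd^{\bar I}(Y)\le2d^I(Y_0)+16\delta ,$$
and $34\,\Phi_1^{\bar I}(Y)\le2+32$. Thus $\bar I$ is good. □

## References

[1] Abbasi F, Banerjee S, Byrka J, Chalermsook P, Gadekar A, Khodamoradi K, Marx D, Sharma R, Spoerhase J (2023) Parameterized approximation schemes for clustering with general norm objectives. FOCS 2023; arXiv:2304.03146

[2] Anthony B, Goyal V, Gupta A, Nagarajan V (2010) A plant location guide for the unsure: approximation algorithms for min-max location problems. Mathematics of Operations Research 35:79–101

[3] Bajpai T, Chekuri C (2022) Bicriteria approximation algorithms for priority matroid median. arXiv:2210.01888

[4] Bauer FL, Stoer J, Witzgall C (1961) Absolute and monotonic norms. Numerische Mathematik 3:257–264

[5] Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. Mathematical Programming 134:491–531

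[6] Bhattacharya S, Chalermsook P, Mehlhorn K, Neumann A (2014) New approximability results for the robust k-median problem. SWAT 2014; arXiv:1309.4602

[7] Carrizosa E, Nickel S (2003) Robust facility location. Mathematical Methods of Operations Research 58:331–349

[8] Carrizosa E, Ushakov A, Vasilyev I (2015) Threshold robustness in discrete facility location problems: a bi-objective approach. Optimization Letters 9:1297–1314

[9] Chakrabarty D, Swamy C (2019) Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019; arXiv:1811.05022

[10] Charikar M, Guha S, Tardos É, Shmoys DB (2002) A constant-factor approximation algorithm for the k-median problem. Journal of Computer and System Sciences 65:129–149

[11] Chlamtáč E, Makarychev Y, Vakilian A (2022) Approximating fair clustering with cascaded norm objectives. SODA 2022; arXiv:2111.04804

[12] Elbassioni K (2019) Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786

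[13] Grötschel M, Lovász L, Schrijver A (1988) Geometric Algorithms and Combinatorial Optimization. Springer

[14] Lozanovskii GYa (1969) On some Banach lattices. Siberian Mathematical Journal 10:419–431

[15] Makarychev Y, Vakilian A (2021) Approximation algorithms for socially fair clustering. COLT 2021

[16] Megiddo N, Supowit KJ (1984) On the complexity of some common geometric location problems. SIAM Journal on Computing 13:182–196

[17] Svitkina Z, Fleischer L (2011) Submodular approximation: sampling-based algorithms and lower bounds. SIAM Journal on Computing 40:1715–1737

[18] Tamir A (1996) An $O(pn^2)$ algorithm for the p-median and related problems on tree graphs. Operations Research Letters 19:59–64
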